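\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}
\title{Discrete-time polynomial systems over $\mathbb Q$ started at an equilibrium:
finite Koopman realizability is decidable,\\ finite generation of observables is not}
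\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time polynomial systems over a field of characteristic zero, with
unconstrained inputs and an equilibrium initial state. Such a system has an exact
finite-dimensional Koopman model, linear in the lifted state and polynomial in the input,
precisely when its observation space is finite dimensional. We prove that for a system with
$n$ states and degree at most $d\ge2$, this space either is infinite dimensional or has
dimension at most $d^{2^{O(n^3)}}$. No stability, invertibility or observability is assumed.
It follows that the existence of such a model is decidable over any computable field of
characteristic zero, and is expressed by finitely many polynomial equations in the
coefficients of the system. The proof attaches to the system an algebraic group with a dense
orbit, and bounds the degrees of all its elements by those of its generators. In contrast, we
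show that no algorithm decides, for systems over $\mathbb Q$, whether the observation algebra
is finitely generated, that is, whether the canonical realization is polynomial. Examples show
that the dimension bound fails for arbitrary initial states and in continuous time.
\end{abstract}

\section{Introduction}

A nonlinear system acts linearly on functions of its state. If the functions generated from
the output by this action span a finite-dimensional space, the system has an exact model
\begin{equation}\label{eq:lift}
\xi(t+1)=F(u(t))\,\xi(t),\qquad y(t)=H\xi(t).
\end{equation}
Such models are known as state-affine realizations, and more recently as exact Koopman models.

The algebraic theory of these models goes back to Sontag's thesis of 1976, now available as
\citet{sontag}. It attaches to an input/output map a space, an algebra and a field of
observables, and interprets the finite generation of each. For a map that comes from a
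polynomial system, the field is always finitely generated. The algebra is finitely generated
when the canonical realization is again polynomial. The space is finite dimensional when a
model \eqref{eq:lift} exists. Each of the last two conditions says that an ascending chain
stops, and so can be confirmed when it holds. Nothing in the theory says when to give up.
Section~8.4 of that work asks how far calculations with these objects can be made effective
once nonlinear feedback is present.

We answer this question for both conditions, in characteristic zero. For the space there is a
stopping rule that depends only on the number of states and on the degree, and polynomially on
the latter. For the algebra there is no computable stopping rule.

\paragraph{Earlier work.}
Finite dimensionality of a space of observables is also the criterion in the immersion
theorems of \citet{fliesskupka} and \citet{monaco}, and in the Koopman control family of
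\citet{haseli}. \citet{iacob} construct exact Koopman models for continuous-time networks
without feedback, and point to the lack of a general test. \citet{shang} treat the narrower
class of models $\xi(t+1)=A\xi(t)+Bu(t)$, and reduce their existence to a question about an
autonomous subsystem. We know of no published a priori bound or decision procedure for
\eqref{eq:lift} that covers all the systems considered here.

In algebraic dynamics, \citet{urech} and \citet{cantatxie} show that degrees of iterates which
stay below a given level long enough are bounded. We need the opposite kind of statement: a
level that bounded degrees can never exceed. \citet{crx} prove that an irreducible family of
commuting automorphisms containing the identity generates an algebraic group, and
\citet{arzhantsev} give a degree bound for groups generated by triangular automorphisms.
Theorem~\ref{thm:group} below assumes neither commutativity nor a triangular form. Ideas taken
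from other sources are credited where they are used.

Section~\ref{sec:setup} gives the definitions and the results. Sections~\ref{sec:prelim}
and~\ref{sec:group} are purely algebraic. Section~\ref{sec:finite} proves the results on
systems, and Section~\ref{sec:other} examines the hypotheses.

\section{The Setup and the Results}\label{sec:setup}

Throughout, $k$ is a field of characteristic zero and $U=k^m$. We write $U^*$ for the set of
finite words over $U$, and $|w|$ for the length of $w$. In a concatenation $vw$, the word $v$
is applied first. A \emph{polynomial system} of degree at most $d$ is given by
\begin{equation}\label{eq:sys}
x(t+1)=P(x(t),u(t)),\qquad y(t)=h(x(t)),\qquad x(t)\in k^n,\quad y(t)\in k^p,
\end{equation}
where $P$ and $h$ have total degree at most $d$, together with an initial state $x^\#$ such
that $P(x^\#,0)=x^\#$. We always take $n\ge1$ and $d\ge2$. Let $P_w$ be the map of the state
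space induced by $w$, so that $P_{vw}=P_w\circ P_v$. The symbol $h^w$ stands for any component
of $h\circ P_w$. The \emph{response} of the system is $f(w)=h(P_wx^\#)$.

More generally, a \emph{polynomial response map} is a map $f:U^*\to k^p$ that is polynomial on
each $U^t$, satisfies $f(0w)=f(w)$, and has finite degree $d_j(f)$ in the $j$-th most recent
input, for each $j$. Here $d_j(f)$ is the supremum over $t$ of the degree of $f|U^t$ in those
$m$ variables. The map is \emph{bounded} if $\sup_jd_j(f)<\infty$.

The \emph{observation space} $\cL_f$ is spanned by the components of the maps
$v\mapsto f(vw)$, $w\in U^*$. Those with $|w|\le t$ span $\cL_f^t$. The \emph{observation
algebra} is $\cA_f=k[\cL_f]$. We use the following results of
\citet[Sections 4.7 and 5.1--5.5]{sontag}.
\begin{enumerate}
\item[(S1)] $\cA_f$ is a domain. Appending an input defines a homomorphism $\cA_f\to\cA_f[u]$
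that maps $\cL_f$ into $\cL_f[u]$. Its dual is the transition map of the \emph{canonical
realization} $\Sigma_f$, whose dimension is $\trdeg\cA_f$. This realization is called
polynomial when $\cA_f$ is finitely generated. If $\cL_f^t=\cL_f^{t+1}$, then $\cL_f^t=\cL_f$.
\item[(S2)] The response of \eqref{eq:sys} has $\dim\Sigma_f\le n$. Whenever
$\dim\Sigma_f\le n$, restriction to $U^n$ is injective on $\cA_f$.
\item[(S3)] If $\dim\Sigma_f<\infty$, the following are equivalent: $f$ is bounded;
$\dim\cL_f<\infty$; $f$ has a realization \eqref{eq:lift} with $F$ polynomial; each component
of $f$ satisfies a polynomial input/output difference equation that is affine in the outputs.
\end{enumerate}
A model \eqref{eq:lift} with an arbitrary function $F$ already forces $\dim\cL_f<\infty$.
Allowing nonpolynomial lifting functions therefore does not change the problem.

Our first result concerns the input/output map alone. It says that the degrees in a few recent
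inputs control all the others, unless these are unbounded.

\begin{theorem}\label{thm:A}
There is an absolute constant $\kappa\in\mathbb N$ such that the following holds with
$c(n)=2^{\kappa n^3}$. Let $f$ be a polynomial response map with $\dim\Sigma_f\le n$, and let
$e\ge2$ be an integer with $d_j(f)\le e$ for $j\le5n+1$. If $f$ is bounded, then
\[
\sup_j d_j(f)\le e^{c(n)}\qquad\text{and}\qquad \dim\cL_f\le e^{c(n)}.
\]
\end{theorem}

The bound does not involve $m$, $p$, or the size of the coefficients.

\begin{theorem}\label{thm:B}
Let $D=d^{(5n+2)c(n)}$.
\begin{enumerate}
\item[(a)] The response $f$ of a polynomial system with $n$ states and degree at most $d$ has
a realization \eqref{eq:lift} if and only if $\dim\cL_f^{D+1}\le D$. This is decidable when
$k$ is computable. For fixed $n,m,p,d$, it is equivalent to a finite computable set of
polynomial equations over $\mathbb Z$ in the coefficients of $P$, $h$ and $x^\#$.
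\item[(b)] Instead of an equilibrium, assume that the states reached in $n$ steps from some
state are Zariski dense in $k^n$. Then the span of all the polynomials $h^w$ in $k[x]$ is
infinite dimensional or has dimension at most $D$. For computable $k$, one can decide which.
\end{enumerate}
\end{theorem}

With $h(x)=x$, part (b) decides whether such a system has a finite-dimensional
Koopman-invariant space containing the state coordinates.

\begin{theorem}\label{thm:C}
No algorithm decides, given a polynomial system with rational coefficients and response $f$,
whether $\cA_f$ is finitely generated.
\end{theorem}

The proof of Theorem~\ref{thm:A} runs as follows. A long generic input word collapses the state
space onto a subvariety. If $f$ is bounded, the return maps to this subvariety are
automorphisms, and they generate a dense subgroup of an algebraic group. The equilibrium
provides a dense orbit. The dimension of the group is not bounded in terms of $n$, but that of
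its reductive quotient is. Hence either we are in a reductive situation, which is easy, or
short words already reach the unipotent radical. In the second case the variety is birationally
a bundle of affine spaces over a base of smaller dimension. The base is handled by induction.
On the fibers, the dense orbit confines any further growth of poles to a few divisors of the
base, and Nakayama's lemma limits the growth there.

\section{Algebraic Preliminaries}\label{sec:prelim}

In this section and the next, $k$ is algebraically closed. We let $R$ be a finitely generated
$k$-domain of transcendence degree $n$, with quotient field $K$ and variety of points $X(R)$.
Homomorphisms and derivations are $k$-linear.

\subsection{The Degree Defined by a Family of Maps}

\begin{definition}
Let $z$ be a finite tuple of variables. A homomorphism $\theta:R\to R[z]$ is \emph{accessible}
if, for some $y\in X(R)$, the map $\theta^y:R\to k[z]$ obtained by evaluating coefficients at
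$y$ is injective. We then write $\deg a$ for the total degree of $\theta(a)$ in $z$, and put
$R_j=\{a\in R:\deg a\le j\}$.
\end{definition}

Fix an accessible $\theta$. Then $R_0=k$, and $-\deg$ extends to a valuation of $K$. If
$a_1,\dots,a_q\in R$ are algebraically independent, the Jacobian criterion applied to the
$\theta^y(a_l)$ gives
\begin{equation}\label{eq:jac}
\operatorname{rank}\bigl(\partial\theta(a_l)/\partial z_i\bigr)=q.
\end{equation}
If $R'\subseteq R$ is a finitely generated subalgebra with $\theta(R')\subseteq R'[z]$, then
$\theta|R'$ is accessible and defines the same degree.

\begin{lemma}\label{lem:dim}
$\dim R_j\le\binom{j+n}{n}\le(j+1)^n$.
\end{lemma}

\begin{proof}
Choose an affine $n$-plane in $z$-space on which the images under $\theta^y$ of a
transcendence basis still have Jacobian rank $n$. Restriction to it gives a homomorphism from
$R$ to a polynomial ring in $n$ variables. The image has transcendence degree $n$, so the
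homomorphism is injective. It sends $R_j$ to polynomials of degree at most $j$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $a_1,\dots,a_n\in R_e$ be a transcendence basis. Let $\iota:R\to C[z']$ be an injective
homomorphism, with $C$ a domain and $\deg_{z'}\iota(a_l)\le e$ for all $l$. Then
\[
\deg_{z'}\iota(a)\le(ne+2)^{n+1}\deg a\qquad\text{for all }a\in R.
\]
In particular, if $g$ is an automorphism of $R$ with all $ga_l\in R_e$, then
$\deg g^{\pm1}a\le(ne+2)^{n+1}\deg a$.
\end{lemma}

\begin{proof}
We may assume that $j=\deg a\ge1$. Put $M=(ne+2)^n$. There are more than $M(Mj)^n$ monomials
$a^ia_1^{i_1}\cdots a_n^{i_n}$ with $i\le M$ and all $i_l\le Mj$. They lie in $R_{Mj(ne+1)}$,
which has dimension at most $M(Mj)^n$. Hence there is a nontrivial relation
$\sum_ip_i(a_1,\dots,a_n)a^i=0$ in which each $p_i$ has total degree at most $nMj$. Apply
$\iota$. The nonzero coefficients then have degrees between $0$ and $neMj$. Comparing the term
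of highest index with the others gives $\deg_{z'}\iota(a)\le neMj$.

For the last statement take $\iota=\theta g$, and then $\iota=\theta g^{-1}$ with the basis
$ga_1,\dots,ga_n$.
\end{proof}

\subsection{Derivations}

An automorphism may multiply degrees, but a derivation only adds a constant to them.

\begin{lemma}\label{lem:der}
Let $a_1,\dots,a_n\in R_e$ be a transcendence basis, and let $Y$ be a derivation of $R$ with
all $Ya_l\in R_{e'}$. Then $\deg Ya\le\deg a+ne+e'$ for all $a\in R$.
\end{lemma}

\begin{proof}
Write $da=\sum c_l\,da_l$ in $\Omega_{K/k}$. Then $Ya=\sum c_lYa_l$ and
$\partial_i\theta(a)=\sum_l\theta(c_l)\,\partial_i\theta(a_l)$, where
$\partial_i=\partial/\partial z_i$. By \eqref{eq:jac} and Cramer's rule, $\theta(c_l)$ is a
polynomial of degree at most $\deg a+ne$ divided by a nonzero polynomial. So
$\deg c_l\le\deg a+ne$.
\end{proof}

The next lemma keeps track of degrees in the classical slice construction for locally
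nilpotent derivations; see \citet[Chapter 1]{essen}.

\begin{lemma}\label{lem:slice}
Let $Y_1,\dots,Y_r$ be commuting derivations of $R$, linearly independent over $K$, and let
$E\subseteq K$ be their common kernel. Let $B\ge2$ be an integer such that
$\deg Y_ia\le\deg a+B$ for all $i$ and $a$. Assume that $R_B$ contains a transcendence basis
that is killed by every product of $B$ of the $Y_i$. Put $B'=B^{5^n}$. Then $E\cap R_{B'}$
contains $n-r$ algebraically independent elements, and there are
$\sigma_1,\dots,\sigma_r\in R_{B'}$ with
\[
Y_j\sigma_i=0\quad(j\ne i),\qquad 0\ne Y_i\sigma_i\in E.
\]
\end{lemma}

\begin{proof}
Say that a set has \emph{size} at most $b$ if it lies in $R_b$ and is killed by all products of
$b$ of the $Y_i$. Recall that the common kernel of $j$ independent derivations has
transcendence degree at most $n-j$.

Let $\Phi$ be a finite set of size at most $b$, where $b\ge B$. Suppose that it is killed by
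$j$ of the $Y_i$ and has transcendence degree $n-j$. Let $Y$ be another of the $Y_i$. It does
not kill $\Phi$. So for some $a\in\Phi$ and some $l$, the elements $\sigma=Y^la$ and
$q=Y\sigma$ satisfy $q\ne0$ and $Yq=0$. Whenever $Y^ba=0$, put
\[
\pi(a)=\sum_{l<b}\frac{(-\sigma)^lq^{\,b-l}}{l!}\,Y^la,
\qquad\text{so that}\qquad
Y\pi(a)=0,\quad q^ba=\sum_{l<b}\frac{(\sigma/q)^l}{l!}\,\pi(Y^la).
\]
Let $\Phi'$ consist of $q$ and all $\pi(Y^la)$ with $a\in\Phi$. It is killed by $Y$ and by the
previous $j$ derivations. Since $\Phi\subseteq k(\Phi',\sigma)$, it has transcendence degree
$n-j-1$. Each $Y^la$ has degree at most $b+b^2$, and each term of $\pi(Y^la)$ is a product of
$b+1$ such elements. Thus $\Phi'\cup\{\sigma\}$ has size at most $b^5$.

Start with the given basis and perform this step $r$ times, using $Y_i$ last. The final
$\sigma$ is $\sigma_i$, and the final $\Phi'$ lies in $E\cap R_{B'}$.
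\end{proof}

\section{Locally Finite Groups of Automorphisms}\label{sec:group}

A group of automorphisms of $R$ is \emph{locally finite} if every element of $R$ lies in a
finite-dimensional stable subspace. We write $\theta_\zeta:R\to R$ for the specialization of
$\theta$ at $z=\zeta$. This section is devoted to the following result.

\begin{theorem}\label{thm:group}
Let $\theta:R\to R[z]$ be accessible. Let $\Gamma$ be a locally finite group of automorphisms
of $R$, generated by a set $S=S^{-1}$. Let $d\ge2$ be an integer, and assume that
\begin{enumerate}
\item[(a)] $\theta_\zeta\in S$ for all $\zeta$ in a nonempty Zariski open set $O$, and
$\theta_\zeta=1$ for some $\zeta\in O$;
\item[(b)] $\deg sa\le d\deg a$ for all $s\in S$ and $a\in R$;
\item[(c)] $R_d$ contains a transcendence basis of $R$.
\end{enumerate}
Then $\deg\gamma a\le d^{c_0(n)}\deg a$ for all $\gamma\in\Gamma$ and $a\in R$, where $c_0$ is
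an increasing function of $n$ alone and $c_0(n)=2^{O(n^3)}$.
\end{theorem}

We use induction on $n$. For $n=0$ we have $R=k$, so let $n\ge1$. A number is called
\emph{small} if it is at most $d^{2^{O(n^2)}}$. All implied constants are absolute.

Let $V$ be a finite-dimensional $\Gamma$-stable subspace that generates $R$, and let $G$ be the
Zariski closure of $\Gamma$ in $GL(V)$. This algebraic group acts faithfully on $R$, and
preserves every $\Gamma$-stable subspace. For the standard facts on algebraic groups used
below, see \citet{borel}. Put
\[
G_\ell=\{g\in G:\ \deg g^{\pm1}a\le d^\ell\deg a\ \text{ for all }a\in R\}.
\]
These sets are closed, because each $R_j$ is a linear subspace. Also $S\subseteq G_1$ and
$G_\ell G_{\ell'}\subseteq G_{\ell+\ell'}$.

Let $N$ be the unipotent radical of $G$. A torus in $G$ has dimension at most $n$, since weight
vectors in $R$ with linearly independent weights are algebraically independent. By the
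classification of root systems, a reductive group of rank at most $n$ has dimension at most
$4n^2$. Therefore $\dim G/N\le4n^2$.

\subsection{The Reductive Case}

Start with the closure $\Pi$ of $\{\theta_\zeta:\zeta\in O\}$. It is irreducible and contains
$1$. As long as there is an $s\in S$ for which $\overline{\Pi s\Pi s^{-1}}$ is larger than
$\Pi$, replace $\Pi$ by this irreducible set, but do so at most $4n^2+1$ times. Each
replacement raises the dimension, and turns a subset of $G_\ell$ into a subset of
$G_{2\ell+2}$. At the end, $\Pi\subseteq G_\ell$ with $\ell=2^{O(n^2)}$. Moreover, either
$\dim\Pi>4n^2$, or $\Pi$ is a closed submonoid normalized by $S$, and hence a connected normal
subgroup of $G$.

Suppose that $1$ is an isolated point of $\Pi\cap N$. The theorem on the dimension of fibers,
applied to $\Pi\to G/N$, gives $\dim\Pi\le4n^2$. So $\Pi$ is a normal subgroup. Its unipotent
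radical is connected and lies in $\Pi\cap N$, so $\Pi$ is reductive.

Fix a Borel subgroup of $\Pi$ and a maximal torus in it. After multiplication by an element of
$\Pi$, any element of $G$ normalizes both. This defines an action of $G$ on the character
lattice of the torus, which describes how $G$ permutes the highest weights of simple
$\Pi$-modules. The action preserves the finite set of weights of $V$, and these span the
lattice. It therefore factors through a finite subgroup of $GL_n(\mathbb Z)$. By Minkowski's
lemma such a subgroup embeds in $GL_n(\mathbb Z/3)$, so it has order at most $3^{n^2}$.
Consequently each $\gamma\in\Gamma$ acts on the lattice like some product $\gamma_0$ of at most
$3^{n^2}$ elements of $S$.

Let $M$ be the $\Pi$-module generated by $a\in R$. By complete reducibility, $\gamma M$ and
$\gamma_0M$ are isomorphic $\Pi$-modules. An isomorphism commutes with $\theta_\zeta$ for all
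$\zeta\in O$, hence with $\theta$, and so it preserves degrees. Thus
$\deg\gamma a\le d^{\ell+3^{n^2}}\deg a$, and the theorem holds in this case.

From now on we assume that $1$ is not isolated in $\Pi\cap N$. Then there is an irreducible
closed set $T\subseteq N\cap G_\ell$ of positive dimension with $1\in T$.

\subsection{A Commutative Unipotent Subgroup}

Any such $T$ generates a closed connected subgroup $\langle T\rangle$. Let $r(T)$ be the
dimension of its general orbit in $X(R)$. This is also the rank over $K$ of its Lie algebra,
regarded as a space of derivations. Note that $1\le r(T)\le n$.

\begin{lemma}\label{lem:abelian}
One can choose $T\subseteq N\cap G_\ell$ as above, with a new $\ell=2^{O(n^2)}$, so that the
Lie algebra $\fa$ of $A=\langle T\rangle$ satisfies
\begin{equation}\label{eq:abelian}
s\fa s^{-1}\subseteq K\fa,\qquad[\fa,s\fa s^{-1}]=0\qquad\text{for all }s\in S.
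\end{equation}
\end{lemma}

\begin{proof}
We first check that the $n$-th derived subgroup $N^{(n)}$ is trivial. Let $\fh\ne0$ be the Lie
algebra of a connected subgroup of $N$, and let $\fh_y\ne\fh$ be the stabilizer of a general
point. Since $\fh$ is nilpotent, $\fh_y+[\fh,\fh]\ne\fh$. So the dimension of the general orbit
drops at each step of the derived series.

Suppose that $T\subseteq N^{(i)}$. If $r(\overline{TsTs^{-1}})>r(T)$ for some $s\in S$, replace
$T$ by $\overline{TsTs^{-1}}\subseteq N^{(i)}$. Otherwise, if $T$ fails to commute elementwise
with some $sTs^{-1}$, replace it by the closure of the set of commutators $[t,st's^{-1}]$ with
$t,t'\in T$. This set lies in $N^{(i+1)}$. In both cases the new set is irreducible, contains
$1$, has positive dimension, and lies in $G_{4\ell+4}$. There are fewer than $n$ steps of the
second kind, and fewer than $n$ consecutive steps of the first kind. When no step applies,
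\eqref{eq:abelian} holds.
\end{proof}

Since $1\in S$, the group $A$ is commutative, and $\exp:\fa\to A$ is an isomorphism. We have no
bound on $\dim A$ yet. The next lemma replaces such a bound.

\begin{lemma}\label{lem:nil}
There is a small integer $B\ge d$ such that $\deg Ya\le\deg a+B$ for all $Y\in\fa$ and
$a\in R$, and every product of $B$ elements of $\fa$ kills $R_d$.
\end{lemma}

\begin{proof}
The irreducible set $\log T\subseteq\fa$ contains $0$ and spans $\fa$. Hence its tangent
vectors at smooth points span $\fa$. Let $Y$ be tangent at a smooth point $\log t$. For
$t'\in T$ we have $t'a\in R_{d^\ell\deg a}$, and differentiation gives
$tYa\in R_{d^\ell\deg a}$. Therefore $\deg Ya\le d^{2\ell}\deg a$. By linearity this holds for
all $Y\in\fa$, and Lemma~\ref{lem:der} gives the first assertion.

Now let $a\in R_d$ and $y\in X(R)$. Write the action on points on the right, so that
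$(ga)(y)=a(yg)$. The sets $\overline{yT^j}$ are irreducible and increase with $j$. If two
consecutive ones coincide, so do all later ones. Hence $yT^n$ is dense in the orbit $yA$.

Let $M$ be the span of the restrictions to $yA$ of the functions $ga$, $g\in A$. Its dimension
is the rank of the matrix $(a(ygg'))_{g,g'\in A}$. As $A$ is commutative, the row indexed by
$g$ lists the values of $ga$ at the points $yg'$. By density, the rank does not change if we
keep only the columns with $g'\in T^n$. Such a column lists the values on $yA$ of the function
$g'a\in R_{d^{n\ell+1}}$. By Lemma~\ref{lem:dim}, $\dim M\le\nu:=(d^{n\ell+1}+1)^n$.

Since $A$ is unipotent, any product of $\nu$ elements of $\fa$ kills $M$. Applied to $a$, such
a product therefore vanishes at $y$. The point $y$ was arbitrary, and $\nu$ is small.
\end{proof}

\subsection{The Action on the Base}

Let $Y_1,\dots,Y_r\in\fa$ be a basis of $K\fa$, so that $r\ge1$. Lemmas~\ref{lem:slice}
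and~\ref{lem:nil} provide the field $E$ and elements $\sigma_1,\dots,\sigma_r$ of small degree.
These elements are algebraically independent over $E$. Put $\sigma_0=1$, $q_i=Y_i\sigma_i$, and
$q=q_1\cdots q_r$.

For $s\in S$, the first part of \eqref{eq:abelian} gives $s^{-1}Y_is=\sum_jc_{ij}Y_j$ with
$c_{ij}\in K$. Hence $E$ is stable under $\Gamma$. The second part shows that $c_{ij}\in E$. So
for $a=s\sigma_j$ with $j\ge1$, we have $Y_ia=s(c_{ij}q_j)\in E$. It follows that
\begin{equation}\label{eq:affine}
q\cdot s\sigma_j=\sum_{i=0}^rp_i\sigma_i,\qquad p_i\in E\cap R.
\end{equation}
Indeed, take $p_i=(q/q_i)Y_ia$ for $i\ge1$. The remainder $p_0$ is killed by every $Y_i$.

Choose a small integer $d'\ge d$ that bounds the degrees of $q$, of the $\sigma_i$, of all the
$p_i$ for all $s$ and $j$, and of $n-r$ algebraically independent elements of $E\cap R$. Let
$V'$ be the span of the $\Gamma$-translates of $E\cap R_{d'}$. It is finite dimensional and
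contains $1$. The algebra $R'=k[V']\subseteq E$ is stable under $\Gamma$, and has transcendence
degree $n'=n-r<n$. By (a), $\theta(V')\subseteq V'[z]$. The induction hypothesis applies to
$R'$ with $d'$ in place of $d$, and gives
\begin{equation}\label{eq:base}
V'\subseteq R_{e},\qquad e=(d')^{c_0(n-1)+1}.
\end{equation}

\subsection{The Action on the Fibers}

Let $V_0$ be the $k$-span of $\sigma_0,\dots,\sigma_r$, and put $V_{t+1}=\sum_{s\in S}sV_t$.
The union $V_\infty$ of these spaces is finite dimensional. Let $K'$ be the quotient field of
$R'$. By \eqref{eq:affine}, $V_\infty$ lies in the $K'$-space with basis
$\sigma_0,\dots,\sigma_r$.

The lattice argument in the next proof is a semilinear version of a familiar one for bounded
semigroups of matrices over a valued field.

\begin{lemma}\label{lem:fiber}
Every element of $V_\infty$ has degree at most $e^{O(n)}$.
\end{lemma}

\begin{proof}
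If $n'=0$, then $K'=k$ and $V_\infty=V_0$. So let $n'\ge1$. Let $\bar X$ be the closure of
$X(R')$ in the projective space whose linear forms are the elements of $V'$, and let $\delta$
be its degree. By \eqref{eq:base} and Lemma~\ref{lem:dim}, its Hilbert function at $j$ is at
most $\binom{je+n'}{n'}$. Hence $\delta\le e^{n'}$.

Let $\widetilde X$ be the normalization of $\bar X$. The letter $\Delta$ denotes a prime divisor
of $\widetilde X$, with valuation ring $\cO_\Delta\subseteq K'$ and maximal ideal $\fm_\Delta$.
The group $\Gamma$ permutes these divisors, by the rule $\cO_{s\Delta}=s\cO_\Delta$. A form $Q$
of degree $j$ that does not vanish on $\bar X$ satisfies
\begin{equation}\label{eq:bezout}
\sum_\Delta\ord_\Delta Q\le j\delta.
\end{equation}

\emph{Step 1: few divisors are fixed.} Call $\Delta$ \emph{fixed} if its image in $\bar X$ is
stable under all $\theta_\zeta$, $\zeta\in O$. This family is irreducible and contains $1$, so
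a divisor that is not fixed has infinitely many translates by $S$.

Take $v_0=1$ and algebraically independent $v_1,\dots,v_{n'}\in V'$. Form the square matrix
whose first row is $(\theta(v_j))_j$ and whose other rows are $n'$ partial derivatives of that
row. Evaluate it at a point $\zeta\in O$. Its entries lie in $V'$, so its determinant $Q$ is a
form of degree $n'+1$. By \eqref{eq:jac}, the derivatives and $\zeta$ can be chosen so that $Q$
does not vanish on $\bar X$.

Let $\eta\in(V')^*$ lie in the affine cone over the image of a fixed divisor. This cone has
dimension $n'$, and contains the image of the map
$(\lambda,z)\mapsto\lambda\,\eta\circ\theta_z$. The differential of that map therefore has rank
at most $n'$, and so $Q(\eta)=0$. Thus $Q$ vanishes on every fixed divisor. By
\eqref{eq:bezout}, there are at most $(n'+1)\delta$ of them.

\emph{Step 2: the lattices stabilize early.} Put $\Lambda_\Delta^t=\cO_\Delta V_t$ for
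$0\le t\le\infty$. These are free $\cO_\Delta$-modules of rank $r+1$, and
\begin{equation}\label{eq:rec}
\Lambda_\Delta^{t+1}=\sum_{s\in S}s\Lambda^t_{s^{-1}\Delta},\qquad
\Lambda_\Delta^\infty=s\Lambda^\infty_{s^{-1}\Delta}.
\end{equation}
Since $V_\infty$ is finite dimensional, $\Lambda^0_\Delta=\Lambda_\Delta^\infty$ for all but
finitely many $\Delta$. If $\Delta$ is not fixed, some $s^{-1}\Delta$ avoids the exceptions.
For such $\Delta$, \eqref{eq:rec} gives $\Lambda_\Delta^1=\Lambda_\Delta^\infty$.

Let $\epsilon_t$ be the sum over all $\Delta$ of the lengths of the modules
$\Lambda_\Delta^\infty/(\Lambda_\Delta^t+\fm_\Delta\Lambda_\Delta^\infty)$. This sequence is
nonincreasing and eventually zero, and $\epsilon_1\le(r+1)(n'+1)\delta$ by Step~1. The modules
$\Lambda_\Delta^t+\fm_\Delta\Lambda_\Delta^\infty$ satisfy the same recursion \eqref{eq:rec}.
Hence $\epsilon_{t+1}=\epsilon_t$ forces the sequence to be constant from $t$ on, and so
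$\epsilon_t=0$. It follows that $\epsilon_{t_1}=0$ for $t_1=1+(r+1)(n'+1)\delta$. By Nakayama's
lemma, $\Lambda_\Delta^{t_1}=\Lambda_\Delta^\infty$ for every $\Delta$.

\emph{Step 3: the poles are bounded.} Regard $q\in V'$ as a linear form. By \eqref{eq:affine}
and \eqref{eq:bezout},
\[
\Lambda^1_\Delta\subseteq\fm_\Delta^{-\ord_\Delta q}\Lambda_\Delta^0
\subseteq\fm_\Delta^{-\delta}\Lambda_\Delta^0 .
\]
Induction with \eqref{eq:rec} gives
$\Lambda_\Delta^t\subseteq\fm_\Delta^{-t\delta}\Lambda^0_\Delta$. Let
$a=\sum c_i\sigma_i\in V_\infty$, with $c_i\in K'$. By Step~2,
$\ord_\Delta c_i\ge-\ord_\Delta q$ if $\Delta$ is not fixed, and
$\ord_\Delta c_i\ge-t_1\delta$ if it is. Since $\widetilde X$ is normal,
$c_i\,q\,Q^{t_1\delta}$ is a regular section of $\cO_{\widetilde X}(j)$, where
$j=1+(n'+1)t_1\delta$.

The valuation $-\deg$ of $K'$ has a center on the projective variety $\widetilde X$. Choose a
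linear form $v\in V'$ that does not vanish on this center. The function
$c_iqQ^{t_1\delta}/v^j$ is regular at the generic point of the center, so its degree is at most
$0$. As nonzero elements of $R'$, both $q$ and $Q$ have nonnegative degree. Therefore
$\deg c_i\le j\deg v\le je$, and $\deg a\le je+d'\le e^{O(n)}$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:group}]
The $\Gamma$-stable space $V'+V_\infty$ contains a transcendence basis of $R$. By
\eqref{eq:base} and Lemma~\ref{lem:fiber}, its elements have degree at most $e^{O(n)}$.
Lemma~\ref{lem:lip} then gives $\deg\gamma a\le e^{O(n^2)}\deg a$ for all $\gamma\in\Gamma$.
Since $d'$ is small, we may take $c_0(n)=2^{O(n^2)}(c_0(n-1)+1)$, which also covers the
reductive case. Hence $c_0(n)=2^{O(n^3)}$.
\end{proof}

\section{Finiteness Conditions}\label{sec:finite}

\subsection{Bounded Maps}

The transitions of a system need not be invertible, or even dominant. We now show that a group
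can be extracted from them all the same. In this subsection, $z$ is a variable word of length
$n$.

\begin{proposition}\label{prop:main}
Let $k$ be algebraically closed, let $X$ be an irreducible affine variety of dimension at most
$n$, and let $P:X\times U\to X$ and $h:X\to k^p$ be polynomial maps. Let $\cL$ be the span of
$1$ and all $h^w$. Assume that
\begin{enumerate}
\item[(i)] $\cL$ is finite dimensional and generates $k[X]$;
\item[(ii)] for some $x_0\in X$, the map $U^n\to X$, $z\mapsto P_zx_0$, is dominant;
\item[(iii)] $\deg_zh^{zw}\le e$ whenever $|w|\le4n+1$, where $e\ge2$ is an integer.
\end{enumerate}
Then $\deg_zh^{zw}\le D_0$ for all $w$, and $\dim\cL\le(D_0+1)^n$, where
$D_0=e^{2^{O(n^3)}}$.
\end{proposition}

\begin{proof}
\emph{Step 1: two chains of length at most $n$.} Let $\cL^t$ be the span of $1$ and the $h^w$
with $|w|\le t$. Suppose that $\cL^{t+1}$ is algebraic over $k(\cL^t)$. By (ii), $P$ is
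dominant. So for $\varphi\in\cL^{t+1}$, the function $\varphi\circ P$ is algebraic over
$k(\cL^{t+1})(u)$, and $\varphi\circ P_u$ is algebraic over $k(\cL^{t+1})$ for general $u$.
These functions, together with $\cL^0$, span $\cL^{t+2}$. Thus the transcendence degree of
$k(\cL^t)$ increases strictly until it stops for good. In particular, $k[X]$ is algebraic over
$k[\cL^n]$.

Let $Z_w$ be the closure of $P_w(X)$. It is irreducible, and $Z_{vw}\subseteq Z_w$. Let
$\rho_t$ be the largest value of $\dim Z_w$ for $w\in U^t$. By the Jacobian criterion, it is
attained on a dense open set. The sequence $\rho_t$ is nonincreasing. If $\rho_{t+1}=\rho_t$,
then $Z_{uw}=Z_w$ for general $uw\in U^{t+1}$. This implies $Z_{uwu'}=Z_{wu'}$ for all
$u'\in U$, and so $\rho_{t+2}=\rho_{t+1}$. Hence $\rho_t=\rho_n$ for $t\ge n$. Call a word $w$
with $|w|\ge n$ \emph{regular} if $\dim Z_w=\rho_n$. Then
\begin{equation}\label{eq:reg}
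Z_{vw}=Z_w\qquad\text{if $vw$ is regular and $|w|\ge n$.}
\end{equation}

\emph{Step 2: the return maps.} For a general word $\omega\in U^n$, the sets
\[
O=\{c\in U^n:\ \omega c\text{ and }c\omega\text{ are regular}\},\qquad
O'=\{uc\in U^{n+1}:\ c\in O,\ \omega uc\text{ is regular}\}
\]
are open and nonempty. By (ii), $x_1=P_\omega x_0$ is a general point of $X$. We may therefore
assume that $z\mapsto P_zx_1$ is dominant, since this condition is open and holds at $x_0$. Fix
algebraic equations over $k[\cL^n]$ for finitely many generators of $k[X]$. We may also assume
that their leading coefficients do not vanish at $x_1$. Fix such an $\omega$, and put
\[
Z=Z_\omega,\qquad R=k[Z],\qquad W=\cL|_Z,\qquad W_0=\cL^n|_Z.
\]
Since $x_1\in Z$, the space $W_0$ contains a transcendence basis of $R$.

For any word $b$, the map $\pi_b=P_{b\omega}|_Z$ sends $Z$ into itself. Its transpose
$s_b:R\to R$ preserves $W$. Suppose that $b=c\in O$ or $b=uc\in O'$. By \eqref{eq:reg},
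$Z_{\omega b}=Z_c$, and hence $Z_{\omega b\omega}=Z_{c\omega}=Z$. So $\pi_b$ is dominant and
$s_b$ is injective. It is then bijective on the finite-dimensional space $W$, which generates
$R$. Thus $s_b$ is an automorphism.

Fix $\zeta_0\in O$ and define $\theta=s_{\zeta_0}^{-1}s_z:R\to R[z]$. For
$y=\pi_{\zeta_0}x_1$ we have $\theta^y(\varphi)=\varphi(P_\omega P_zx_1)$, so $\theta$ is
accessible. The associated degree is $\deg\varphi=\deg_zs_z\varphi$. Let $S$ consist of the
$s_b$ with $b\in O\cup O'$, the $\theta_\zeta$ with $\zeta\in O$, and their inverses. The group
$\Gamma$ generated by $S$ preserves $W$, and so it is locally finite.

For $|w|\le n$ and $|b|\le n+1$ we have
\[
s_z(h^w|_Z)=h^{z\omega w}|_Z,\qquad s_zs_b(h^w|_Z)=h^{z\omega b\omega w}|_Z,
\qquad|\omega b\omega w|\le4n+1.
\]
By (iii), $W_0$ and $s_bW_0$ lie in $R_e$. Put $e_1=(ne+2)^{n+1}$. By Lemma~\ref{lem:lip}, the
hypotheses of Theorem~\ref{thm:group} hold with $d=e_1^2$. Therefore
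\begin{equation}\label{eq:gammaW}
\deg\gamma\varphi\le e_1^{2c_0(n)}e\qquad\text{for all }\gamma\in\Gamma,\ \varphi\in W_0.
\end{equation}

\emph{Step 3: the group accounts for every word.} Let $uc\in O'$. The map $P_c:Z\to Z_c$ is
dominant, and has the left inverse $\pi_c^{-1}\circ P_\omega$. Hence
$P_c\circ\pi_c^{-1}\circ P_\omega$ is the identity on $Z_c$. Since $P_{uc}$ takes its values in
$Z_c$, we obtain $P_{uc}|_Z=P_c\circ\pi_c^{-1}\circ\pi_{uc}$. In terms of functions,
\[
h^{ucw}|_Z=s_{uc}\,s_c^{-1}\,(h^{cw}|_Z)\qquad\text{for every word }w.
\]
The left side depends polynomially on $uc$, and $O'$ is dense in $U^{n+1}$. Induction on the
length of words now shows that $W$ is spanned by $\Gamma W_0$. So the bound \eqref{eq:gammaW}
holds for all elements of $W$.

\emph{Step 4: return to $X$.} The map $(x,z)\mapsto P_{z\omega}x$ from $X\times U^n$ to $Z$ is
dominant. Its transpose $\iota:R\to k[X][z]$ is therefore injective, and
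$\iota(h^w|_Z)=h^{z\omega w}$. By (iii), Lemma~\ref{lem:lip} applies to $\iota$ with a
transcendence basis taken from $W_0$. Together with Step~3 it gives
\[
\deg_zh^{z\omega w}\le D_0:=e_1^{2c_0(n)+1}e\qquad\text{for every word }w.
\]
We have proved this for general $\omega$. It is a closed condition, so it holds for all
$\omega\in U^n$. Words of length less than $n$ are covered by (iii). Finally,
Lemma~\ref{lem:dim}, applied to $k[X]$ and the accessible homomorphism
$\varphi\mapsto\varphi\circ P_z$, gives $\dim\cL\le(D_0+1)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The space $\cL_f$ is spanned by the coefficients of $f(vw)$, viewed as a polynomial in $w$.
Hence extension of scalars changes neither $\dim\cL_f$, nor $\dim\Sigma_f$, nor the $d_j(f)$,
and we may take $k$ algebraically closed. If $f$ is bounded, then by (S1) and (S3) the state
space of $\Sigma_f$ is an irreducible affine variety that satisfies (i). Condition (ii) is
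(S2), and (iii) holds with $ne$ in place of $e$. Since a word may be padded on the left with
zeros, $d_j(f)$ is at most the largest $\deg_zh^{zw}$ with $|w|=j-1$. Both bounds now follow
from Proposition~\ref{prop:main}, for a suitable absolute $\kappa$.
\end{proof}

\subsection{The Decision Procedure}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
(a) We have $d_j(f)\le d^{j+1}$. If $\cL_f$ is finite dimensional, then $f$ is bounded, and
Theorem~\ref{thm:A} with $e=d^{5n+2}$ gives $\dim\cL_f\le D$. Conversely, if
$\dim\cL_f^{D+1}\le D$, two consecutive spaces among $\cL_f^0,\dots,\cL_f^{D+1}$ coincide, and
$\cL_f$ is finite dimensional by (S1). The equivalence now follows from (S3).

By (S2), $\dim\cL_f^{D+1}$ is the rank of the finite matrix of coefficients of the polynomials
$f(zw)$, where $|z|=n$ and $|w|\le D+1$. Its columns are indexed by the monomials in $z$, and
its rows by the length of $w$, a monomial in $w$, and a component of $f$. The entries are
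computable integer polynomials in the coefficients of $P$, $h$ and $x^\#$. The required
equations say that all minors of order $D+1$ vanish.

(b) We may again take $k$ algebraically closed. If the span is finite dimensional, it generates
the coordinate ring of a variety $X$ dominated by $k^n$, and $P$ and $h$ descend to $X$.
Proposition~\ref{prop:main} applies with $e=d^{5n+2}$, and gives the bound $D$. The test is the
same as in (a), carried out in $k[x]$.
\end{proof}

When the test succeeds, a model \eqref{eq:lift} is obtained by writing the action of an input
in a basis of the space just computed.

\subsection{The Observation Algebra}

Let $\sat$ truncate each coordinate of a real vector to the interval $[-1,1]$.
\citet{blondel} proved that no algorithm decides, for a given rational $\nu\times\nu$ matrix
$A$, whether the map $\xi\mapsto\sat(A\xi)$ of $\mathbb R^\nu$ is \emph{nilpotent}, meaning
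that some iterate is identically zero. We encode this map in the Newton polytopes of the
observables. Subtraction is removed by adding a common offset to all coordinates, a device used
for value iteration by \citet{balaji}.

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Put $l=\nu+1$, and write $t_+=\max(t,0)$. For $(\xi,\tau)\in\mathbb R^\nu\times\mathbb R$, let
$\eta=A\xi$ and define
\begin{align*}
\Phi_i&=\eta_i-(\eta_i-\tau)_++(-\eta_i-\tau)_+\quad(i\le\nu),\qquad
\Phi_l=\tau+(-\tau)_+,\\
\psi&=(-\tau)_++\sum_{i\le\nu}\bigl(|\xi_i|+(\eta_i-\tau)_++(-\eta_i-\tau)_+\bigr).
\end{align*}
These functions are positively homogeneous. The function $\psi$ is nonnegative, and vanishes
exactly where $\xi=0$ and $\tau\ge0$. The map $\Phi=(\Phi_1,\dots,\Phi_l)$ sends $\mathbb R^l$
into the half-space $\tau\ge0$. It satisfies $\Phi(\xi,0)=0$ and
$\Phi(\xi,1)=(\sat(A\xi),1)$. Consequently
\begin{equation}\label{eq:nilp}
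\sat(A\,\cdot)\text{ is nilpotent}\iff\psi\circ\Phi^t\equiv0\text{ for all large }t.
\end{equation}

For $v=(v^+,v^-)\in\mathbb R^{2l}$, put $\bar v=v^+-v^-$, and let $\mu(v)$ be the sum of all
$2l$ coordinates. With positive integers $L$ and $M$, define
$F:\mathbb R^{2l}\to\mathbb R^{2l}$ by
\[
F_i^\pm(v)=M\mu(v)-L\bigl(\psi(\bar v)\mp\Phi_i(\bar v)\bigr).
\]
By inspection, each $\psi\pm\Phi_i$ is a maximum of finitely many rational linear forms. Choose
$L$ to clear their denominators, and then take $M$ large. Each of the $2l$ coordinates of $F$
now has the form $F_j(v)=\min_{\alpha\in I_j}\langle\alpha,v\rangle$, for a computable finite
nonempty set $I_j\subseteq\mathbb N^{2l}$. We have $\overline{F(v)}=2L\,\Phi(\bar v)$ and
$\mu(F(v))=2l(M\mu(v)-L\psi(\bar v))$. Hence there are constants $\epsilon_i>0$ with
\begin{equation}\label{eq:green}
(2lM)^{-t}\mu(F^t(v))=\mu(v)-\sum_{i<t}\epsilon_i\,\psi(\Phi^i(\bar v)).
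\end{equation}

Consider the polynomial system with $2l$ states, one input for each pair $(j,\alpha)$, and
equations
\[
x_j(t+1)=\sum_{\alpha\in I_j}\Bigl(u_{j\alpha}(t)+\frac1{|I_j|}\Bigr)x(t)^\alpha,\qquad
y=x_1x_2\cdots x_{2l},\qquad x^\#=(1,\dots,1).
\]
The initial state is an equilibrium, and every state is reached from it in one step. So $\cA_f$
is the subalgebra of $k[x]$ generated by the $h^w$.

Expand $x^\beta\circ P$ in the shifted inputs $u_{j\alpha}+1/|I_j|$. Each coefficient is a
positive multiple of a single monomial in $x$. The exponents that occur are the sums formed by
taking $\beta_j$ terms from $I_j$ for each $j$. By induction, the $h^w$ with $|w|=t$ span the
same space as a finite set of monomials $\{x^\beta:\beta\in J_t\}$, and
\[
\min_{\beta\in J_t}\langle\beta,v\rangle=\mu(F^t(v)).
\]

Let $C_t$ be the convex cone generated by $J_0\cup\dots\cup J_t$. If $\cA_f$ is finitely
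generated, the cones $C_t$ are eventually constant. Conversely, suppose that they are constant
from $t$ on. By Gordan's lemma, $k[C_t\cap\mathbb Z^{2l}]$ is a finite module over the
Noetherian ring $k[\cL_f^t]$. Its submodule $\cA_f$ is then finite as well, and so is a
finitely generated algebra.

By \eqref{eq:green}, the dual cone of $C_t$ is
\[
\Bigl\{v:\ \mu(v)\ge\sum_{i<t}\epsilon_i\,\psi(\Phi^i(\bar v))\Bigr\}.
\]
The values of $\mu(v)$ and $\bar v$ can be prescribed independently. So $C_t=C_{t+1}$ exactly
when $\psi\circ\Phi^t\equiv0$. By \eqref{eq:nilp}, $\cA_f$ is finitely generated if and only if
$\sat(A\,\cdot)$ is nilpotent.
\end{proof}

\section{Other Topics}\label{sec:other}

\subsection{Examples and Counterexamples}

\begin{example}\label{ex:lower}
\emph{The exponent of $d$ must grow at least quadratically in $n$.} Consider the system of
degree $d+1$ with $x^\#=0$, output $y=x_n$, and equations
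\[
x_1(t+1)=x_1+u_1,\qquad x_i(t+1)=x_i+u_i+v_ix_{i-1}^d\quad(2\le i\le n).
\]
Give $x_i$ the weight $d^{i-1}$. The transitions do not raise weights, so $\cL_f$ is finite
dimensional. Differentiation at the zero input shows that $\cL_f$ is stable under
$\partial/\partial x_i$ and $x_{i-1}^d\,\partial/\partial x_i$. These operators delete a factor
$x_i$ from a monomial, or trade it for $x_{i-1}^d$. Starting from $x_n$, they produce every
monomial of weight at most $d^{n-1}$. Comparing the number of these with the volume of a
simplex gives $\dim\cL_f\ge d^{n(n-1)/2}/(n-1)!$.
\end{example}

\begin{example}
\emph{The initial state cannot be arbitrary.} Let $x(t+1)=x(t)^2$ and $y=x-1$, and start at a
primitive root of unity of order $2^\ell$. The output is nonzero exactly for $t<\ell$. Its
shifts span a space of dimension $\ell$, although $n=1$ and $d=2$.
\end{example}

\begin{example}\label{ex:ct}
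\emph{There is no such bound in continuous time.} For $\lambda\ne0$, the system
\[
\dot x_1=u_1-u_2x_1^2,\qquad\dot x_2=\lambda u_2x_1x_2,\qquad y=x_2
\]
is accessible from the equilibrium $(0,1)$. Its vector fields send $x_1^jx_2$ to
$jx_1^{j-1}x_2$ and to $(\lambda-j)x_1^{j+1}x_2$. The span of the iterated Lie derivatives of
the output has dimension $\lambda+1$ if $\lambda$ is a positive integer, and is infinite
dimensional otherwise. Thus both the bound and the description by polynomial equations fail.
\end{example}

\begin{example}
\emph{With a finite input set, the problem is undecidable.} We adapt an encoding of
\citet{hopw}. Take a nondeterministic machine with finitely many control states $q$, whose
instructions increment, decrement or reset counters $c_i\in\mathbb N$. It is undecidable whether
such a machine reaches only finitely many configurations \citep{dufourd}.

Use the state variables $c_i$ and $\phi_q$, with $\phi$ initially the unit vector of the initial
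control state, and the output $y=\sum\phi_q$. Each instruction from $q$ to $q'$ is an input
letter. It updates the counters, sets $\phi_{q'}$ to $\phi_q$ (to $c_i\phi_q$ if it decrements
$c_i$), and sets the rest of $\phi$ to zero. One more letter multiplies $\phi$ by
$1+\sum c_i$, and the letter $0$ does nothing. An illegal step makes $\phi$ vanish forever, and
all observables are linear in $\phi$. So the dimension of the observation space is at most the
number of reachable configurations. If that number is infinite, the observables
$y(1+\sum c_i)^j$ are linearly independent on the reachable set.
\end{example}

\begin{example}
\emph{Density in $n$ steps cannot be improved to reachability in bounded time.} Let
$x^\#=(1,0)$ and
\[
x_1(t+1)=x_1(1+x_1u),\qquad x_2(t+1)=(x_2+1-x_1)(1+x_1u).
\]
The line $x_1=0$ is entered only at the origin, and on it every input adds $1$ to $x_2$. So the
state $(0,j)$, for $j\in\mathbb N$, is reachable in $j+1$ steps and no fewer. For
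$k=\mathbb C$, this answers in the negative the question on bounded-time reachability in
\citet[Section 8.4]{sontag}.
\end{example}

\subsection{Further Questions}

The bound of Theorem~\ref{thm:B} is polynomial in $d$ for fixed $n$, but it is too large for
practical use. The best exponent lies between the quadratic one of Example~\ref{ex:lower} and
$2^{O(n^3)}$. Characteristic zero enters our proof through derivations and complete
reducibility, and we do not know whether Theorem~\ref{thm:A} holds without it. For accessible
systems in continuous time, Example~\ref{ex:ct} shows that a stopping rule would have to depend
on the arithmetic of the coefficients.

\end{document}
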